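# Beyond Staircase Compatibility: An Approximability Classification for Hereditary Classes of Compatibility Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the clique problem with multiple-choice constraints (CPMC) with non-negative costs and ordered, explicitly listed parts of unbounded size. The compatibility matrices come from a fixed class that is closed under taking submatrices, and several of them may be imposed on one pair of parts. Staircase matrices form one such class. We classify all of them. The convex hull of the feasible solutions has a compact formulation exactly when the class cannot express vertex cover. Beyond this case, there are three explicit obstructions. If none occurs, rounding a linear program with a single threshold gives a deterministic approximation whose ratio is independent of the number and the sizes of the parts. Two of the obstructions make every constant ratio NP-hard. The third encodes Min-UnCut, which has the same consequence under the Unique Games Conjecture. One obstruction has no counterpart for parts of bounded size.

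**Keywords:** Multiple-Choice Constraints, Staircase Compatibility, Hereditary Classes, Threshold Rounding, Approximation Algorithms

**Mathematics Subject Classification:** 90C27 - 90C57 - 68W25 - 68Q17

## 1 Introduction

Many discrete models pick one value from each of several ordered sets $V_v$, subject to pairwise relations $R\subseteq V_u\times V_v$. In binary variables, these conditions read

$$\sum_{a\in V_v}x_{va}=1,\qquad x_{ua}\le\sum_{b:(a,b)\in R}x_{vb}.$$

Bärmann, Gellermann, Merkert and Schneider [BGMS18] call this the *clique problem with multiple-choice constraints (CPMC)*. For relations with a staircase matrix, they give totally unimodular formulations and decompose fractional points by rounding at a common threshold.

Two features make their result useful. The parts may be arbitrarily large, as is needed for fine time discretizations. Moreover, the staircase property passes to submatrices, so it survives preprocessing and branching. We ask which other compatibility structures with these two features allow for exact or constant-factor optimization, and we answer this question for all of them.

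Earlier classifications concern a *fixed* finite set of values. In that setting, Takhanov [Tak10] classified exact solvability, and Khanna et al. [KSTW01] classified approximability for two values. Hell et al. [HMNR26] round a staircase-type linear program to obtain the ratio $|V(H)|$ for homomorphisms to a min-ordered graph $H$. DeHaan, Huang and Lee [DHL25] show that a constant ratio requires a near-unanimity polymorphism unless P = NP. They obtain the ratio $|D|$ for 0/1/all constraints on a domain $D$. The closest work is by Kozik and Živný [KŽ26], who prove a constant-factor dichotomy for finite structures with a conservative majority polymorphism.

The ratios in these results depend on the number of values, and this cannot be avoided. We give a class closed under both the maximum and a conservative majority operation for which every constant ratio is NP-hard, although each finite subclass has a constant ratio. The reason is that the class can nest vertex cover inside itself to any depth. Our main result says that this is the only new source of hardness besides two that are known from fixed domains, namely long clauses and Min-UnCut. Most of the work lies in finding rounding rules for all remaining classes.

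Section 2 states the classification and illustrates it with scheduling constraints. Section 3 proves the hardness results and determines the structure of the remaining classes. Section 4 gives the rounding rules, and Section 5 concludes.

## 2 Hereditary Compatibility

We identify a relation between two finite ordered sets with its 0/1-matrix, listing rows and columns in increasing order. A class $\mathcal M$ of such matrices is *hereditary* if it is closed under deleting rows and columns.

**Definition 2.1.** An instance of CPMC($\mathcal M$) consists of finite ordered *parts* $V_v$, a non-negative integer cost for each value of each part, and constraints $R\subseteq V_u\times V_v$ with $u\ne v$ and $R\in\mathcal M$. A pair of parts may carry any number of constraints. The task is to select one value from each part so that all constraints hold and the total cost is minimal.

The pairs in $R$ are its *entries*. A *line* is a row or a column, viewed as the set of values it meets. It is *fat* if it has at least two entries. A matrix is *subdirect* if no line is empty. Its *components* are those of the associated bipartite graph. We write $\bot$ and $\top$ for the least and greatest value of an ordered set, and $I_k$ for the identity matrix. The block-diagonal matrix $M\oplus M'$ has $M$ on the lower values.

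**Definition 2.2.** A relation is *definable* if it is the projection, onto some of the parts, of the feasible set of an instance whose matrices belong to $\mathcal M$ or are submatrices of identity matrices.

Definable matrices are closed under submatrices, transposition, composition and intersection.

The additional identity constraints can always be removed from an instance. Delete values with an empty line until these constraints are identity matrices. Then merge the parts they join and add up the costs. A constraint inside a merged part only deletes further values. Hence any finite set of definable relations may be used in a reduction to CPMC($\mathcal M$).

Let $\mathrm{OR}_k=\{0,1\}^k\setminus\{(0,\dots,0)\}$ and

$$\mathrm{OR}=\begin{pmatrix}0&1\\1&1\end{pmatrix},\quad \mathrm{NAND}=\begin{pmatrix}1&1\\1&0\end{pmatrix},\quad \mathrm{NEQ}=\begin{pmatrix}0&1\\1&0\end{pmatrix},\quad T_k=I_k\oplus\mathrm{OR}.$$

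For $i\in\{0,1,2\}$, let $Z_i$ be the relation "$z=1$ or $y\ne i$" between $z\in\{0,1\}$ and $y\in\{0,1,2\}$. The *reverse* of $\mathcal M$ arises by reversing all orders, which does not change the optimization problem.

**Definition 2.3.** A class is *obstructed* if it or its reverse satisfies one of the following conditions.

- **(Clause)** $\mathrm{OR}_k$ is definable for every $k$.
- **(Tower)** $T_k$ is definable for every $k$.
- **(Cut)** NEQ and two of the matrices $Z_0,Z_1,Z_2$ are definable.

**Theorem 2.4.** *Let $\mathcal M$ be a hereditary class.*

*(a) If neither OR nor NAND is definable, then CPMC($\mathcal M$) is solvable in polynomial time, and the convex hull of its feasible selections has an extended formulation of polynomial size. Otherwise the problem is APX-hard and has no such formulation.*

*(b) If $\mathcal M$ is not obstructed, there is a deterministic polynomial-time algorithm that decides feasibility and finds a $C$-approximation. Here $C$ depends only on $\mathcal M$. It also bounds the integrality gap of Model (1) below.*

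*(c) Under (Clause) or (Tower), for $\mathcal M$ or its reverse, approximation within any constant is NP-hard. Under (Cut), Min-UnCut reduces to CPMC($\mathcal M$) with the objective value preserved.*

Min-UnCut is NP-hard to approximate within any constant under the Unique Games Conjecture [KKMO07]. The preprint [Ope26] states this without the conjecture. Given this hardness and P ≠ NP, a constant ratio is therefore possible exactly for the unobstructed classes.

### 2.1 Two Examples from Scheduling

**Late-Start Conditions.** Time windows between tasks give staircase matrices [BGMS18]. Add conditions of the form "$x\ge a$ or $y\ge b$" on two starting times. All these relations are closed under $\max(x,\min(y,z))$, so Proposition 4.2 gives the ratio 2 for arbitrary non-negative starting-time costs. If "$x\le a$ or $y\le b$" is allowed as well, then (Cut) holds.

**Synchronization or Cancellation.** Suppose that a task either starts together with another one or is cancelled, with cancellation ranked last. The matrix $W_k$ of this constraint is $I_k$ with an all-ones column appended. Deleting the third-last column of $W_{k+2}$ gives the relation on $\{0,\dots,k+1\}$ described by

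$$y=i\Rightarrow x=i\quad(i<k),\qquad y=k\Rightarrow x=k+1.$$

Its intersection with its transpose is $T_k$. Thus **if $W_{k+2}$ is definable, so is $T_k$**, and the class generated by all $W_k$ satisfies (Tower).

Its finite subclasses are nevertheless unobstructed. Each $W_k$ is closed under the maximum, which excludes (Cut). It is also closed under the majority operation that returns the largest of three distinct values, which excludes (Clause) and its reverse. Finally, no finite class satisfies (Tower), since a sufficiently large part can only carry identity constraints.

## 3 Structural Properties

We begin with the negative results. The reduction for (Cut) follows the wildcard idea in [DHL25, KŽ26]. The one for (Tower) is a form of the classical amplification of a gap by graph products.

**Proposition 3.1.** *Theorem 2.4(c) holds.*

*Proof.* Under (Clause), we can express vertex cover in $k$-uniform hypergraphs for every $k$. For $k\ge3$, this is NP-hard to approximate within $k-1-\varepsilon$ [DGKR05].

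Under (Cut), let $Z_a,Z_c$ be definable and let $b$ be the third value. Impose $Z_a(z,y)$ and $Z_c(z',y)$, and charge 1 for $y=b$. The least cost is 1 if $z=z'=0$ and 0 otherwise. A second copy, with both inputs negated by NEQ, charges for $z=z'=1$. Together they model an edge of Min-UnCut.

Under (Tower), take a graph $G$ and a constant $d$. For each sequence $w$ of $j$ vertices, $1\le j\le d$, create a part $X_w=\{0,\dots,j\}$. For $|w|=j$, impose the following constraints:

- $I_j\oplus(1\ \ 1)$, a submatrix of $T_j$, between $X_w$ and each $X_{wv}$, if $1\le j<d$;
- $T_j$ between $X_{wu}$ and $X_{wv}$ for each edge $uv$, if $0\le j<d$.

Call $w$ active if it is empty or $X_w$ takes the value $|w|$. Charge 1 for each active sequence of length $d$.

The active children of an active sequence of length less than $d$ form a vertex cover. Hence the cost is at least $\mathrm{vc}(G)^d$. Equality is attained by fixing a minimum cover and giving $X_w$ the length of the longest prefix of $w$ inside it. An $\alpha$-approximation thus determines $\mathrm{vc}(G)$ within a factor $\alpha^{1/d}$. This is NP-hard once $\alpha^{1/d}<7/6$ [Hås01]. □

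### 3.1 Max-Closed Classes

A matrix is closed under the componentwise maximum exactly if it contains neither NAND nor NEQ. It is closed under the minimum exactly if it contains neither OR nor NEQ. The two properties together are the staircase condition of [BGMS18].

In a max-closed matrix, entries $(x,y)$ and $(x',y')$ from different components satisfy $x<x'\Leftrightarrow y<y'$, as their maximum would otherwise connect them. By connectivity, each component lies entirely below or entirely above any other. So a subdirect max-closed matrix is a direct sum of connected ones.

**Lemma 3.2.** *Let $\mathcal M$ be max-closed, and suppose that some $\mathrm{OR}_m$ is not definable. Then $\mathcal M$ has one of three types, where each statement refers to all definable subdirect matrices $R$.*

- *Type A: $R$ is closed under $\max(x,\min(y,z))$.*
- *Type B: a line containing $a<a'$ contains all values above $a'$. Moreover, $R=I_j\oplus R'$ with $R'$ connected.*
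- *Type C: a fat row contains all lower rows, and a fat column contains all lower columns. Moreover, $R=R'\oplus I_j$ with $R'$ connected.*

*Proof.* Fix $n\ge3$. On $D=\{0,\dots,n-1\}$, consider all unary relations and all relations obtained by placing a matrix of $\mathcal M$ or an identity matrix on two subsets of $D$. An operation preserving these relations returns one of its arguments and commutes with order isomorphisms between subsets.

By [Gei68], a non-empty relation on a finite set is expressible by conjunction, equality and projection exactly if it is preserved by all operations preserving the given relations. So some such operation violates $\mathrm{OR}_m$. The restrictions of these operations to $\{0,1\}$ therefore form an idempotent clone that properly contains the one generated by $\vee$. Every such clone contains $x\vee(y\wedge z)$ [Pos41].

Let $g_0$ have this restriction. Writing $\vee$ for the maximum, put

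$$g(x,y,z)=g_0(x,x\vee y,x\vee z)\vee g_0(x,x\vee z,x\vee y).$$

Then $g$ is symmetric in $y,z$. It equals $x$ if $\min(y,z)\le x$, and it equals $y$ if $x<y=z$. For $x<y<z$, it always returns $y$, always returns $z$, or always returns $x$. One of these three operations occurs for infinitely many $n$, and so it preserves every definable relation.

The first operation gives Type A.

For the second, let $x<x'<x''$. Applying $g$ to entries $(x,y),(x',y),(x'',y'')$ gives $(x'',y)$. Every fat line then contains $\top$, so only the top component can have a fat line. This is Type B.

For the third, let row $x'$ contain $y_1<y_2$, and let $(x,y)$ be an entry with $x<x'$. If $y\ge y_1$, taking a maximum gives $(x',y)$. Otherwise $g$ applied to $(x,y),(x',y_1),(x',y_2)$ does. Only the bottom component can then have a fat line. This is Type C. □

The following observation is used twice.

**Lemma 3.3.** *Let $R$ be subdirect and connected with $(\bot,\bot)\in R$, and let each line be a singleton or an up-set. Then, up to transposition, $R$ has the form "$x=\bot$ or $y\in Q$", where $Q$ is a singleton or an up-set.*

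*Proof.* Unless $R=I_1$, the bottom row or the bottom column is fat, say the row. It is then full. A column with a further entry is fat and contains $\bot$, so it is full too. Let $Q$ be the set of full columns. □

### 3.2 Laminar Classes

A *literal* of an ordered set $B$ is a row of a definable subdirect matrix with column set $B$. Singletons are literals, and non-empty restrictions of literals to subsets are literals. So are their images under definable subdirect matrices. In particular, both sides of a component of such a matrix are literals.

We call $\mathcal M$ *laminar* if at most one two-element subset of $\{0,1,2\}$ is a literal.

**Lemma 3.4.** *If NEQ is definable and (Cut) fails, then $\mathcal M$ is laminar.*

*Proof.* Suppose $\{a,b\}$ and $\{b,c\}$ are literals. We obtain two definable two-row matrices. One has the row $\{a,b\}$ and a row containing $c$. The other has the row $\{b,c\}$ and a row containing $a$.

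If the additional rows are $\{c\}$ and $\{a\}$, composing one matrix with the transpose of the other gives a $2\times2$-matrix with three entries. Otherwise one of the two contains such a submatrix. With NEQ, all four such matrices are definable, including $z\le z'$. Composing with NEQ and this implication turns our two matrices into $Z_c$ and $Z_a$. □

In a laminar class, let $P\ne B$ be a literal with $|P|\ge2$. Restrict it to two values inside $P$ and one outside. This leaves three cases, up to reversal.

1. No pair in $\{0,1,2\}$ is a literal, and no such $P$ exists.
2. The literal pair is $\{0,2\}$, and $P=\{\bot,\top\}$.
3. The literal pair is $\{1,2\}$, and $P$ is an up-set.

For $|B|\ge2$, define the *children* of $B$ to be its maximal proper literals in Cases 1 and 2. In Case 3, they are $\{\bot\}$ and $B\setminus\{\bot\}$. Recursion gives a tree of subsets whose *nodes* include every literal of $B$. Its depth is at most two in Cases 1 and 2.

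**Lemma 3.5.** *Let $\mathcal M$ be laminar and $R\subseteq B\times B'$ definable and subdirect.*

*(i) If $R$ is disconnected, it maps the children of $B$ bijectively onto those of $B'$. In Case 3, either $R=I_1\oplus R'$, or $R$ is the* swap *"exactly one of $x,y$ equals $\bot$".*

*(ii) If $R$ is connected and $(x^*,y^*)\notin R$, there are nodes $P\not\ni x^*$ and $Q\not\ni y^*$ such that every entry satisfies $x\in P$ or $y\in Q$.*

*Proof.* (i) In Cases 1 and 2, each side of a component lies in a child. So each child is a union of such sides. Its image is a proper literal and lies in a child of the other set. Symmetry gives the bijection.

In Case 3, each $\bot$ is alone on its side of its component. If the two share a component, then $R=I_1\oplus R'$. If they do not, a third component would give a $3\times3$ permutation matrix that moves $\bot$. The image of $\{1,2\}$ would be a second literal pair. So there are just two components, and $R$ is the swap.

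(ii) Any two rows are nested or disjoint, so connectivity gives a full row. All columns therefore meet and are nested. Let $Q$ be row $x^*$, and let $P$ be the largest column that misses $x^*$. □

### 3.3 The Linear Program

Given a feasible instance, delete all values that occur in no feasible selection. Let $R_{uv}$ be the projection of the feasible set onto parts $u$ and $v$. These matrices are definable and subdirect, and together they describe the feasible set. We minimize the cost of $\mu$ over

$$\begin{aligned}
&\sum_{a\in V_v}\mu_v(a)=1,\qquad \mu_v\ge0 &&(\forall v),\\
&\pi_{uv}\in\mathbb R_{\ge0}^{R_{uv}}\ \text{ has marginals }\mu_u\text{ and }\mu_v&&(\forall u\ne v).
\end{aligned}\tag{1}$$

**Proposition 3.6.** *For max-closed and for laminar classes, we can decide feasibility, construct Model (1) and extend any remaining value to a feasible selection in polynomial time.*

*Proof.* First delete values with an empty line until all constraints are subdirect. In the max-closed case, if no part is empty, the top values are feasible [JC95]. Repeating this test with two values fixed gives the $R_{uv}$.

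In the laminar case, let $t(x,y,z)$ be the first argument that lies in the smallest node containing at least two of the arguments. This is a majority operation on each part. It preserves a connected constraint by Lemma 3.5(ii).

For a disconnected constraint, use Lemma 3.5(i). If three entries lie in one pair of corresponding children, apply induction. Otherwise $t$ picks the same entry in both coordinates. Thus $t$ preserves all constraints.

For majority-closed constraints, strong 3-consistency implies global consistency [JCC98], and it can be established in polynomial time. □

## 4 Threshold Rounding

The following notion generalizes the $\lambda$-rounding of [BGMS18].

**Definition 4.1.** A *$C$-rounding* of a solution to Model (1) assigns a feasible selection to all but finitely many $\theta\in(0,1)$. For uniform $\theta$, each value $a\in V_v$ must be selected with probability at most $C\mu_v(a)$.

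Each rule below is a step function of $\theta$ whose breakpoints can be listed in polynomial time. Trying one $\theta$ per interval gives a selection whose cost is at most $C$ times that of $\mu$.

We write $\tau(a)=\mu(\{b:b>a\})$ and $J_a=(\tau(a),\tau(a)+\mu(a)]$. These intervals partition $(0,1]$. When checking a matrix $R=R_{uv}$, we denote the selected values by $x^*,y^*$ and the distributions by $\mu_x,\mu_y,\pi$.

### 4.1 Type A

Here the usual one-sided threshold for vertex cover suffices. Related factor-2 roundings are discussed in [HMNR26].

**Proposition 4.2.** *Classes of Type A admit 2-roundings.*

*Proof.* Select the value $a$ with $\theta/2\in J_a$. Since $\tau(x^*)+\tau(y^*)<1$, there is an entry $p\le(x^*,y^*)$. Since $\mu_x(\ge x^*)>\tau(y^*)$, there is an entry $p'$ with $x\ge x^*$ and $y\le y^*$.

For any entry $p''$ in row $x^*$, the entry $\max(p,\min(p',p''))$ equals $(x^*,y)$ for some $y\le y^*$. Symmetrically, there is an entry $(x,y^*)$ with $x\le x^*$. Their maximum is $(x^*,y^*)$. □

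### 4.2 Type B

We now scan the values from below and fold the threshold after passing a value of relatively large mass. A narrow decision to continue then sends the scan close to the top. The rule is designed so that only boundedly many folds take effect.

**Proposition 4.3.** *A class of Type B that fails (Tower) admits $C$-roundings for a constant $C$.*

*Proof.* By Section 2.1, there is a $k\ge1$ such that neither $T_k$ nor $W_k$ is definable. Put $K=3k$, $\Lambda=2K$ and $c=20\Lambda$.

*The rule.* Number the values of a part $1,2,\dots$ from below. Let $\rho_a$ be the sum of $\mu(1),\dots,\mu(a)$ without the $K$ largest terms. Put $s_0=1$ and

$$s_a=\tau(a)+\rho_a/2,\qquad h_a=s_a+8\max\{0,\,s_a-\Lambda\mu(a)\},$$

$$r_1=\frac{\theta}{c+1},\qquad r_{a+1}=\min\Big\{r_a,\ \frac{h_a-r_a}{c}\Big\}.$$

Select the first $a$ with $r_a>\tau(a)$. The number $r_{a+1}$ depends only on $\theta$ and the first $a$ masses. It is defined for every non-negative sequence with sum at most 1.

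We have $0\le s_{a-1}-s_a\le\mu(a)$ and $r_{a+1}\le h_a/(c+1)\le9s_a/(c+1)$. Step $a$ leaves the threshold unchanged if $r_a\le h_a/(c+1)$. Three properties follow.

- **(F1)** Inserting values of mass zero changes nothing, because such a value has $h_a=9s_{a-1}$ and is never selected.
- **(F2)** If two sequences of length $a$ have $\ell_1$-distance $e$, their values of $r_{a+1}$ differ by at most $e/2$. Indeed, each $s_i$ changes by at most $e$ and each $h_i$ by at most $(9+8\Lambda)e$. Induction applies since $c\ge19+16\Lambda$.
- **(F3)** If $r_a\le\tau(a)$, then $r_{a+1}\le(s_a-r_a)/2$. This is immediate if $h_a=s_a$. Otherwise $s_{a-1}\le2s_a$, so $r_{a+1}\le r_a\le18s_a/(c+1)\le s_a/3$.

The threshold stays non-negative while the scan continues, and it is zero for only finitely many $\theta$. For all other $\theta$, the scan stops at $\top$ at the latest.

*Probabilities.* By (F1), assume that all masses are positive. Call $a$ light if $\mu(a)<s_a/(2\Lambda)$. For a light $a$, let $b<a$ be the last index with $\mu(b)\ge s_b/\Lambda$, or $b=0$ if there is none. Then $r_a\le s_b/(c+1)$.

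From $b$ to $a$, the sum of the $K$ largest masses grows by at most $Ks_b/\Lambda=s_b/2$. Hence $2s_a\ge\tau(a)+\rho_a\ge s_b/2$. It follows that $h_a\ge5s_a\ge s_b$, so a light step leaves the threshold unchanged.

Suppose $N$ values are not light, and let $a$ have the smallest mass among them. Then

$$(N-K)\mu(a)\le\tau(a)+\rho_a\le2s_a\le4\Lambda\mu(a),$$

so $N\le9K$. Each fold has slopes $1$ and $-1/c$, and it multiplies a bound on the density of the threshold by at most $c+1$. Selecting $a$ requires $r_a\in J_a$. We may thus take $C=(c+1)^{9K+1}$.

*Feasibility.* Let $R=I_j\oplus R'$. The first $j$ masses of both parts agree. So the scans stop at the same one of these values, or both enter $R'$ with the same threshold. Assume the latter.

First let $j\ge k$. Then $R'$ does not contain OR, so it is a staircase matrix and its lines are intervals. In Type B, they are therefore singletons or up-sets. By Lemma 3.3, we may assume that $R'$ is "$x=\bot$ or $y\in Q$". Here $Q$ contains $\top$ and is an up-set. If the first scan passes $\bot$, then $r_{j+1}\le\mu_x(>j+1)\le\mu_y(Q)$. Thresholds never increase, so the second scan ends in $Q$.

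Now let $j<k$, and suppose $(x^*,y^*)\notin R$. Let $R^-$ consist of the entries with $x\le x^*$ and $y\le y^*$. By max-closure and symmetry, we may assume that row $x^*$ of $R^-$ is empty. Then no column of $R^-$ is fat, and every fat row contains $y^*$. At most one row $\beta$ of $R^-$ contains $y^*$. If there is none, insert a value $\beta$ of mass zero directly below $x^*$.

The entries of $R^-$ outside row $\beta$ form an increasing matching $(a_1,b_1),\dots,(a_l,b_l)$, which lies below row $\beta$ and its entries. Each matching entry in $R'$ has a fat row or column in $R$, and this line contains $\top$. If $k$ of these rows or $k$ of these columns were fat, we would obtain $W_k$ or its transpose. Hence $l\le j+2(k-1)<K$.

Put

$$e=\pi(x>x^*,\,y\le y^*)\le\tau(x^*),\qquad e'=\mu_x(\le\beta)-\pi(R^-).$$

As $\pi(R^-)=1-\tau(y^*)-e$, we have $\tau(\beta)=\tau(y^*)+e-e'$. Also $\rho_\beta\le e'$, since $l+1\le K$. Therefore

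$$s_\beta\le\tau(y^*)+e-e'/2.$$

Compare both scans with the scan of the sequence $(\pi(a_i,b_i))_{i\le l}$. After inserting zeros, the masses below $\beta$ are within distance $e'$ of this sequence. The masses of the second part up to $b_l$ (none if $l=0$) are within distance $e$ of it. The second scan later stops at $y^*$, so at this point its threshold exceeds $\tau(y^*)$. By (F1) and (F2),

$$r_\beta>\tau(y^*)-(e+e')/2.$$

The first scan passes $\beta$, so (F3) gives

$$r_{x^*}\le(s_\beta-r_\beta)/2<3e/4\le\tau(x^*).$$

This contradicts the selection of $x^*$. □

### 4.3 Type C

**Proposition 4.4.** *A class of Type C in which $\mathrm{OR}_m$ is not definable, where $m\ge3$, admits $12m^2$-roundings.*

*Proof.* Put $\delta=1/(12m^2)$. Call a value *heavy* if its mass is at least $\delta$, and *light* otherwise.

A value $a\in V_v$ is *exposed* if it and all higher values are light, and some $R_{wv}=R'\oplus I_j$ has the following property. With $B$ denoting its column set, $R'$ has a full row and a lower row $Q$ such that

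- $a\in B\setminus Q$ and $\mu_v(B\setminus Q)<\delta$;
- $Q$ has values both above and below $a$.

Let $\Omega_v$ be the interval $(1/6,1/3)$ without the intervals $J_a$ of exposed values. We claim that one of the following holds.

- **(α)** $\Omega_v=(1/6,1/3)$ for all $v$.
- **(β)** Every $R_{wv}$ other than an identity matrix has $j\le m-3$, and every $\Omega_v$ has measure at least $1/12$.

Let $M_j=(1\ \ 1)\oplus I_j$, which merges the two lowest values of a part. Let $D_q$ be the relation "$z=1$ or $y\ne1$" with $y\in\{0,\dots,q+1\}$.

Suppose first that $M_{m-2}$ is not definable. This gives the bound on $j$ in (β). For fixed $v$ and $j$, choose a minimal subfamily of the sets $B\setminus Q$ with the same union. If it had $m$ members or more, we could pick private elements $a_1,\dots,a_m$ of $m$ of them. Restricting to these values gives constraints "$z_i=1$ or $y\ne a_i$", which define $\mathrm{OR}_m$. Hence the exposed mass is at most $(m-2)(m-1)\delta<1/12$, and (β) holds.

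Suppose next that $M_{m-2}$ is definable and that (α) fails because of an exposed value $a$. Let $q\ge1$ count the values of $Q$ above $a$. Then $D_q\oplus I_j$ is definable, and $(j+q+1)\delta>1/6$. So $q\ge m-1$ or $j\ge m-2$.

In both cases $D_{m-1}$ is definable. In the first, it is a submatrix. In the second, compose the matrices $D_1\oplus I_i$ for $i=m-2,\dots,0$, passing to a smaller part at each step. The value 1 forces the value 1, every other value has a neighbour different from 1, and every value has a positive neighbour. So the composition is $D_{m-1}$.

Now take a part with $m$ values. For any value $a'$, merge all lower values using the matrices $M_i$ and apply a submatrix of $D_{m-1}$. This defines "$z=1$ or $y\ne a'$". Together, these constraints define $\mathrm{OR}_m$. This contradiction proves the claim.

*The rule.* Let $u_v$ be the $\theta$-quantile of the uniform distribution on $\Omega_v$. Select the highest value $a$ that is heavy or satisfies $u_v\in J_a$. A light value is selected with probability at most $12\mu(a)$, and a heavy one with probability at most $\mu(a)/\delta$. The selected value has $\tau(a)<u_v<1/3$, it is not exposed, and all higher values are light.

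*Feasibility.* If $R$ is an identity matrix, both parts have the same masses and the same relations to all other parts. They make the same choice.

Otherwise write $R=R'\oplus I_j$ with $R'\subseteq B\times B'$. The top $j$ masses agree. Either both parts select the same one of these values or neither selects any. Under (α), this holds because $u_x=u_y$. Under (β), it holds because the light values among them have total mass below $1/6$.

So suppose $(x^*,y^*)\in(B\times B')\setminus R'$. The top row or the top column of $R'$ is fat, say the top row $a$. This row is full, so $x^*<a$ and $\mu_x(a)<\delta$.

Let $Q$ be the set of fat columns and $b=\max Q$. Every row below $a$ is contained in $Q$, and column $b$ is full. The set $Q$ is itself a row: it is the highest fat row below $a$, or $\{b\}$ if there is none. Also $\mu_y(B'\setminus Q)\le\mu_x(a)<\delta$.

We show that $y^*\in Q$. Otherwise $y^*$ is light and $u_y\in J_{y^*}$. The mass below $y^*$ exceeds $\delta$, so $Q$ has a value below $y^*$. As $y^*$ is not exposed, $Q$ has none above it. Hence

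$$u_y\le\mu_y(\ge y^*)\le\mu_x(\ge a)<u_x.$$

This contradicts (α). It also contradicts (β), where $\mu_x(\ge a)\le(j+1)\delta<1/6$.

Thus column $y^*$ is fat and $y^*<b$, which gives $\mu_y(b)<\delta$. Let $P$ be the highest fat column below $b$. Every row outside $P$ equals $\{b\}$, so $\mu_x(B\setminus P)<\delta$. The set $P$ contains $a$. If $x^*\notin P$, it also contains a value below $x^*$, and $x^*$ would be exposed. So $x^*\in P$, and row $x^*$ is fat.

Any entry $(x,y)\le(x^*,y^*)$ would now give $(x^*,y)$ and then $(x^*,y^*)$. There is therefore no such entry, which implies $\tau(x^*)+\tau(y^*)\ge1$. But both terms are below $1/3$. □

### 4.4 Laminar Classes

Call $\mu$ *generic* if all masses are positive, siblings in the trees of Section 3.2 have different masses, and $2\mu(P)\ne\mu(B)$ for all nodes $P\subseteq B$.

Every solution to Model (1) can be made generic. Take feasible selections $\sigma^1,\dots,\sigma^N$ that cover all values, add $\sum_i\varepsilon^i\sigma^i$ and normalize. Each linear form in question takes values in $\{0,\pm1\}$ on selections and is non-zero on some $\sigma^i$. So any sufficiently small $\varepsilon$ works, and polynomial encoding length suffices.

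**Proposition 4.5.** *Let $\mathcal M$ be laminar, and suppose that it and its reverse fail (Tower). Then generic solutions admit $C$-roundings for a constant $C$. If no $2\times2$-matrix with three entries is definable, we can take $C=1$.*

*Proof.* Fix $k\ge2$ such that $T_k$ is not definable. In each part, descend through nodes $B_0\supset B_1\supset\cdots$ as follows.

- If a child of $B_i$ has mass above $\mu(B_{\min(i,k)})/2$, move to it. This is a *forced* step.
- Otherwise sort the children by mass and divide $(0,1)$ proportionally. Move to the child whose interval contains $\theta$, and rescale $\theta$ to $(0,1)$.

Compared with sampling from $\mu$, each forced step at depth below $k$ loses a factor of at most 2. The later forced steps form one run starting at $B_k$ and lose at most a factor 2 in total. A node $P$ is thus reached with probability at most $2^{k+1}\mu(P)$.

By Lemma 3.5(i), two parts move to corresponding children as long as the restriction of $R$ to their current nodes is disconnected. These children have equal masses. Let $i$ be the first depth at which the restriction $R'\subseteq B\times B'$ is connected. If $R'$ is full, the constraint holds.

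Suppose $i\le k$ and the selected pair violates $R'$. Lemma 3.5(ii) gives nodes $P\not\ni x^*$ and $Q\not\ni y^*$ with $\mu_x(P)+\mu_y(Q)\ge\mu_x(B)$. By genericity, one of them has more than half of this mass. Forced steps lead into that node, a contradiction.

It remains to treat $i>k$ with $R'$ not full. We are then in Case 3, and $R=I_i\oplus R'$, since a swap would have made one node a singleton. Being connected but not full, $R'$ contains a $2\times2$-matrix $M$ with three entries. If no such $I_k\oplus M$ is definable, the rule is therefore feasible.

Otherwise $I_k\oplus\mathrm{NEQ}$ is not definable, since compositions would give $T_k$. In this case we change the end of the rule in all parts. The trees are binary, so by genericity all steps up to depth $k$ are forced. Let $P_0$ be the node at which the forced steps end, and put $r=(1+\theta)\mu(P_0)/2$. The nodes inside $P_0$ of mass at least $r$ form a chain. Select the lowest value of the smallest one.

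Selecting $a$ requires $\mu(a)>\mu(P_0)/2$ or $r\in J_a$. Hence $C=2^{k+2}$ suffices. The argument for $i\le k$ is unchanged.

For $i>k$, there is no swap at depth $k$ or beyond, so $R=I_i\oplus R'$. The matrix $R'$ contains neither OR nor NEQ and is min-closed. By Lemma 3.3, we may assume that it is "$x=\bot$ or $y\in Q$". The nodes not properly contained in $B$ and $B'$ correspond and have equal masses. So the parts select a pair from $I_i$, or their final nodes lie in $B$ and $B'$.

In the latter case, suppose $x^*\ne\bot$, and note that $\mu_y(Q)\ge\mu_x(B\setminus\{\bot\})$. There are two possibilities.

- If $P_0^x\subseteq B\setminus\{\bot\}$, then $Q$ has mass above $\mu(B_k)/2$. Forced steps lead into $Q$.
- If $P_0^x\supseteq B$, then $\mu_y(P_0^y)\le\mu_x(P_0^x)$, so $\mu_y(Q)\ge r^x\ge r^y$. The node $Q$ has more than half of the mass of $B'$. The node $P_0^y$ contains $B'$ or also has more than half of its mass. So $Q$ and $P_0^y$ are nested, and the final node lies in $Q$.

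In both cases $y^*\in Q$.

Finally, if no $2\times2$-matrix with three entries is definable, every connected restriction is full. Omitting all forced steps then gives $C=1$. □

**Remark 4.6.** For 0/1/all constraints, the trees have depth one. The ratio is therefore 2 on every domain $D$, compared with $|D|$ in [DHL25].

### 4.5 Proof of Theorem 2.4

Part (c) is Proposition 3.1.

For (b), let $\mathcal M$ be unobstructed. If it is max-closed, apply Lemma 3.2 and Propositions 4.2–4.4. If it is min-closed, reverse it. Otherwise it contains NEQ, or it contains both OR and NAND, whose intersection is NEQ. Then Lemma 3.4 and Proposition 4.5 apply.

In each case, Proposition 3.6 lets us solve Model (1) and round in polynomial time. Since $C$ and the costs are integers, a perturbation with additive error below 1 does not affect the ratio. Letting the perturbation tend to zero shows that for every solution $\mu$, some convex combination $\bar x$ of feasible selections satisfies $\bar x\le C\mu$.

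For (a), suppose that neither OR nor NAND is definable. If NEQ is not definable either, all $R_{uv}$ are staircase matrices. Then $\mu$ satisfies the totally unimodular formulation of [BGMS18, Theorem 3.4] and lies in the convex hull. If NEQ is definable, no $2\times2$-matrix with three entries is. Lemma 3.4 and Proposition 4.5 then give $C=1$, so $\bar x=\mu$. In both cases, Model (1) is an extended formulation of polynomial size.

Conversely, OR or NAND expresses vertex cover, which is APX-hard. Every stable set polytope is then an affine image of a CPMC polytope of polynomially related size. Stable set polytopes have no extended formulations of polynomial size in general [FMP+15]. □

## 5 Conclusion

We have determined which hereditary classes of compatibility matrices have compact convex hull formulations. Subject to P ≠ NP and the hardness of Min-UnCut, we have also determined which admit a constant approximation ratio on parts of unbounded size. Whenever such a ratio exists, one linear program and one threshold achieve one.

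We have not optimized the constants, and the best ratio for a given class remains open. It would also be interesting to know whether (Cut) alone always allows a polylogarithmic ratio, and how the classification changes for constraints on more than two parts.
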